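\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\oR}{\overline{R}}
\newcommand{\topt}{t_{\textup{opt}}}
\newcommand{\so}{\mathcal{S}_{\textup{over}}}
\newcommand{\su}{\mathcal{S}_{\textup{under}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{On Optimal Early Stopping:\\ A Short Proof without Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Gao and Ma bounded the optimal early stopping time of gradient flow in
Gaussian linear regression in terms of the sample size and the model dimension.
Their proof rests on sharp estimates for both ends of the sample spectrum, which
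come from Gaussian comparison inequalities and concentration of measure. We give
a short proof that uses neither tool. Jensen's inequality replaces the largest
eigenvalue by the average eigenvalue, and an integration by parts in the Wishart
density controls the smallest one. The same use of Jensen's inequality gives
their under-informative and asymptotic theorems in a few lines each. All three
results come out stronger than originally stated.
\end{abstract}

\section{Introduction}

A model trained on noisy labels typically improves for a while and then begins
to overfit. The turning point is the optimal early stopping time, and one would
like to know how it depends on the amount of data and the size of the model.
\citet{shen} answered this question for two linear models. Their main theorem
treats the \emph{over-informative} setting, in which the model sees more features
than the labels depend on. They also treat the opposite, \emph{under-informative}
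setting, and a high-dimensional limit. In this paper, we reprove these three
theorems by a simpler route.

\paragraph{What the known proof uses}
The risk is a sum over the eigenvalues of the sample covariance matrix.
\citet{shen} find a time before which every summand decreases and a time after
which every summand increases. They must therefore locate every eigenvalue, and
for this they cite the two-sided estimate of \citet{ds}. That estimate is proved
with the Sudakov--Fernique inequality for the largest singular value, Gordon's
min--max inequality for the smallest, and Gaussian concentration for both
\citep[Section~5.3.1]{vershynin}. Their other two theorems are proved by separate
Taylor expansions.

\paragraph{Largest vs.\ average eigenvalue}
The sum can decrease even when some summands do not. We bound its derivative by
comparing the Laplace transform of the spectrum at times $t$ and $2t$. By
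Jensen's inequality, the ratio of these two values is controlled by the
\emph{average} eigenvalue. The average is a sum of independent squares, so
Chebyshev's inequality handles it, and the largest eigenvalue never enters. The
same comparison replaces the Taylor expansions in the other two theorems.

\paragraph{The smallest eigenvalue by calculus}
A sharp bound on the smallest eigenvalue cannot be avoided, because the main
theorem implies one (Remark~\ref{rem:necessary}). We prove it directly, by showing
that the density of this eigenvalue increases rapidly below the edge of the
spectrum. The only fact about random matrices that we quote in proving the main
theorem is the classical formula for the joint density of Wishart eigenvalues,
which is a change of variables and involves no estimate.

\subsection{Related work}

The models and the original theorems are due to \citet{shen}, and we know of no
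other proof of their main theorem. Our upper bound on the stopping time keeps
their term-by-term sign argument. The spectral formula for the risk is standard
\citep{advani,ali}. The stopping time for a single eigenvalue appears in
\citet[Eq.~(19)]{advani} as an approximation to the true optimum, and
\citet{sonthalia} extend that estimate to general step size schedules.

The integral we use for the density of the smallest eigenvalue was studied by
\citet{edelman}, who gave exact recursions for it, and by \citet{chen}, whose
upper bound replaces it by its value at zero. Our integration by parts is the
device of \citet{aomoto}. Over the whole positive orthant, it recovers the known
fact that the expected characteristic polynomial of a Wishart matrix solves
Laguerre's equation. We apply it over a smaller region and keep only the sign of
the boundary terms. We have not found the resulting tail argument in the
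literature. \citet{hu} also connect least singular values with expected
characteristic polynomials, for shifted square matrices and up to constant
factors.

\subsection{Notation}

The sample size is $n$ and the model dimension is $d$. We set $m=\min(n,d)$ and
$N=\max(n,d)$. A standard Gaussian matrix has independent $\mathcal N(0,1)$
entries. Vector norms are Euclidean, and $\norm{\cdot}_F$ is the Frobenius norm.

\section{Main results}

Given $X\in\R^{n\times d}$ and $y\in\R^n$, gradient flow for least squares is
\begin{equation}\label{eq:flow}
\beta'(t)=\tfrac1nX^\top\bigl(y-X\beta(t)\bigr),\qquad \beta(0)=0.
\end{equation}
The risk of $\beta$ is $R(\beta)=\E(\langle\tilde x,\beta\rangle-\tilde y)^2$,
where $(\tilde x,\tilde y)$ is a fresh sample from the same model. Each setting
below specifies an average $\oR(t)$ of $R(\beta(t))$. As in \citet{shen}, the
optimal early stopping time $\topt$ is the first zero of $\oR'$. The labels are
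generated from a fixed $\theta^*\in\R^p$ and independent noise
$\epsilon\sim\mathcal N(0,\sigma^2I_n)$. We assume $\theta^*\neq0$, since
otherwise $\topt$ and all the bounds are zero.

\subsection{Over-informative parametrization}

In the setting $\so$, we have $p\le d$ and $\sigma>0$. The matrix $X$ is standard
Gaussian, $P\in\R^{p\times d}$ is an independent uniformly random matrix with
orthonormal rows, and
\[
y=XP^\top\theta^*+\epsilon,\qquad \oR(t)=\E_{P,\epsilon}\,R(\beta(t)).
\]
Thus $\topt$ is a function of $X$.

\begin{theorem}[Over-informative setting]\label{thm:over}
In $\so$, let
\[
\tau=\frac{n\norm{\theta^*}^2}{d\sigma^2},\quad
\delta=\frac{\sqrt m+\sqrt{2\log m}}{\sqrt N},\quad
a=\frac Nn(1-\delta)^2,\quad b=\frac Nn(1+\delta)^2 .
\]
If $\delta<1$, then with probability at least $1-\frac{3}{2m^2}$ over $X$,
\[
\frac{\log(1+\tau a)}{b}\le\topt\le\frac{\log(1+\tau a)}{a}.
\]
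In particular, with probability at least $1-\frac2m$,
\begin{equation}\label{eq:original}
\frac{\log(1+\tau a)}{b}\le\topt\le\frac{\log(1+\tau b)}{a}.
\end{equation}
\end{theorem}

Statement \eqref{eq:original} is Theorem~1 of \citet{shen}, with its two cases
written as one. Their parameter $\gamma$ equals $\delta^2$ when $n\le d$ and
$\delta^{-2}$ when $n>d$. They also allow $\delta=1$, where the bounds read
$0\le\topt\le\infty$. The proof, in Appendix~\ref{app:over}, shows that
\textbf{the smallest and the average nonzero eigenvalue suffice to locate the
stopping time.}

\subsection{Under-informative parametrization}

In the setting $\su$, we have $d\le p$. The matrix $Z\in\R^{n\times p}$ is
standard Gaussian, $P\in\R^{p\times d}$ is an independent uniformly random matrix
with orthonormal columns, and
\[
X=ZP,\qquad y=Z\theta^*+\epsilon,\qquad \oR(t)=\E_{Z,P,\epsilon}\,R(\beta(t)).
\]

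\begin{theorem}[Under-informative setting]\label{thm:under}
In $\su$, suppose that $\sigma>0$ or $d<p$, and let
\[
\tau=\frac{n\norm{\theta^*}^2}{p\sigma^2+(p-d)\norm{\theta^*}^2},\qquad
\kappa=\frac{n+d+1}{n}.
\]
Then $\kappa^{-1}\log(1+\tau\kappa)\le\topt\le\tau$. In particular,
$\frac89\tau\le\topt\le\tau$ whenever
\begin{equation}\label{eq:hyp}
(8n+9d+16)\norm{\theta^*}^2\le p\sigma^2+p\norm{\theta^*}^2 .
\end{equation}
\end{theorem}

Theorem~2 of \citet{shen} states that $\tau/2\le\topt\le2\tau$ under
\eqref{eq:hyp}, a condition that already forces $\sigma>0$ or $d<p$. We prove
Theorem~\ref{thm:under} in Appendix~\ref{app:under}, and obtain their asymptotic
theorem in the same way in Appendix~\ref{app:asym}.

\section{Conclusion and future work}

The stopping time bounds of \citet{shen} follow from one inequality for Laplace
transforms and, in the over-informative setting, a lower bound on the smallest
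eigenvalue. That lower bound is the only step in the proof of
Theorem~\ref{thm:over} that needs more from the entries of $X$ than independence
and four moments. An extension to other designs can therefore concentrate on this
step.

\begin{thebibliography}{11}

\bibitem[Advani and Saxe(2017)]{advani}
M.~S. Advani and A.~M. Saxe.
High-dimensional dynamics of generalization error in neural networks.
arXiv:1710.03667, 2017.

\bibitem[Ali et~al.(2019)]{ali}
A.~Ali, J.~Z. Kolter, and R.~J. Tibshirani.
A continuous-time view of early stopping for least squares.
In \emph{AISTATS}, 2019. arXiv:1810.10082.

\bibitem[Aomoto(1987)]{aomoto}
K.~Aomoto.
Jacobi polynomials associated with Selberg integrals.
\emph{SIAM J. Math. Anal.}, 18:545--549, 1987.

\bibitem[Chen and Dongarra(2005)]{chen}
Z.~Chen and J.~J. Dongarra.
Condition numbers of Gaussian random matrices.
\emph{SIAM J. Matrix Anal. Appl.}, 27:603--620, 2005. arXiv:0810.0800.

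\bibitem[Davidson and Szarek(2001)]{ds}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, pages 317--366.
North-Holland, 2001.

\bibitem[Edelman(1991)]{edelman}
A.~Edelman.
The distribution and moments of the smallest eigenvalue of a random matrix of
Wishart type. \emph{Linear Algebra Appl.}, 159:55--80, 1991.

\bibitem[Hu et~al.(2026)]{hu}
X.~Hu, Z.~Song, and X.~Wu.
Least singular values of Gaussian matrices with deterministic shifts.
arXiv:2610.27008, 2026.

\bibitem[Muirhead(1982)]{muirhead}
R.~J. Muirhead.
\emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem[Shen et~al.(2022)]{shen}
R.~Shen, L.~Gao, and Y.-A. Ma.
On optimal early stopping: Over-informative versus under-informative
parametrization. arXiv:2202.09885, 2022.

\bibitem[Sonthalia et~al.(2024)]{sonthalia}
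R.~Sonthalia, J.~Lok, and E.~Rebrova.
On regularization via early stopping for least squares regression.
arXiv:2406.04425, 2024.

\bibitem[Vershynin(2012)]{vershynin}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}, pages 210--268.
Cambridge University Press, 2012.

\end{thebibliography}

\appendix

\section{Deferred Proofs}

For a random variable $\xi\ge0$ with finite mean and a number $\tau>0$, define
\[
L_\xi(t)=\E\,e^{-t\xi},\qquad
F_\xi(t)=\E\bigl[e^{-t\xi}-(1+\tau\xi)e^{-2t\xi}\bigr].
\]
Both are continuous on $[0,\infty)$. All our lower bounds on $\topt$ come from
\begin{equation}\label{eq:jensen}
L_\xi(s)\le e^{(T-s)\E\xi}\,L_\xi(T)\qquad(0\le s\le T).
\end{equation}
Indeed, for $T>0$, Jensen's inequality gives both
$L_\xi(s)\le L_\xi(T)^{s/T}$ and $L_\xi(T)\ge e^{-T\E\xi}$. Hence
$L_\xi(s)/L_\xi(T)\le L_\xi(T)^{-(T-s)/T}\le e^{(T-s)\E\xi}$.

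\subsection{Proof of Theorem~\ref{thm:over}}\label{app:over}

We begin by identifying $F_\xi$ with the derivative of the risk, in a form that
serves both settings.

\begin{lemma}\label{lem:risk}
Fix $X$ of rank $m$, and let $\xi$ be a uniformly chosen one of the $m$ nonzero
eigenvalues of $S=\frac1nX^\top X$. Let $y=X\beta^*+\eta$, where
$\E\beta^*\beta^{*\top}=qI_d$, $\E\eta\eta^\top=vI_n$ and
$\E\beta^*\eta^\top=0$, with $q,v>0$. Then, for $\tau=nq/v$,
\[
\frac{d}{dt}\,\E\norm{\beta(t)-\beta^*}^2=\frac{2vm}{n}F_\xi(t).
\]
\end{lemma}

\begin{proof}
Let $\zeta=\frac1nX^\top\eta$, so that $\E\zeta\zeta^\top=\frac vnS$. The solution
of \eqref{eq:flow} satisfies
\[
\beta(t)-\beta^*=-e^{-tS}\beta^*+\int_0^te^{-sS}\zeta\,ds,\qquad
\beta'(t)=e^{-tS}(S\beta^*+\zeta).
\]
Since $\beta^*$ and $\zeta$ are uncorrelated,
\[
\E\langle\beta(t)-\beta^*,\beta'(t)\rangle
=-q\tr\bigl(Se^{-2tS}\bigr)+\frac vn\tr\bigl(e^{-tS}-e^{-2tS}\bigr).
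\]
Zero eigenvalues contribute nothing, so the right side is $\frac{vm}nF_\xi(t)$.
\end{proof}

Next, we locate the sign change.

\begin{lemma}\label{lem:gap}
If $\xi\ge a>0$, then $F_\xi(t)<0$ for $0\le t<\log(1+\tau a)/\E\xi$, and
$F_\xi(t)\ge0$ for $t\ge\log(1+\tau a)/a$.
\end{lemma}

\begin{proof}
The first claim follows from
\[
F_\xi(t)\le L_\xi(t)-(1+\tau a)L_\xi(2t)
\le\bigl(e^{t\E\xi}-1-\tau a\bigr)L_\xi(2t),
\]
where we used $\xi\ge a$ and then \eqref{eq:jensen}. For the second claim,
Bernoulli's inequality gives $e^{t\xi}\ge(1+\tau a)^{\xi/a}\ge1+\tau\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
The vector $\beta^*=P^\top\theta^*$ is uniform on the sphere of radius
$\norm{\theta^*}$, and $R(\beta)=\sigma^2+\norm{\beta-\beta^*}^2$. Almost surely
$X$ has rank $m$. By Lemma~\ref{lem:risk} with $q=\norm{\theta^*}^2/d$ and
$v=\sigma^2$, the derivative $\oR'$ is a positive multiple of $F_\xi$. Let
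$\lambda_{\min}$ and $\bar\lambda$ be the smallest and the average nonzero
eigenvalue of $S$. By Lemma~\ref{lem:gap}, the claimed bounds hold whenever
$\lambda_{\min}\ge a$ and $\bar\lambda\le b$.

The variable $\frac nN\bar\lambda=\norm{X}_F^2/(Nm)$ has mean $1$ and variance
$2/(Nm)$. Since $(1+\delta)^2\ge1+2\delta$ and $N\delta^2\ge m$, Chebyshev's
inequality gives
\[
\Pr[\bar\lambda>b]\le\frac{2/(Nm)}{4\delta^2}\le\frac1{2m^2}.
\]
Finally, $\sqrt{na}=\sqrt N-\sqrt m-\sqrt{2\log m}$. Lemma~\ref{lem:edge} below,
applied to $X$ or $X^\top$ with $u=\sqrt{2\log m}$, gives
$\Pr[\lambda_{\min}<a]\le1/m^2$.
\end{proof}

\begin{remark}\label{rem:necessary}
Every proof of \eqref{eq:original} must bound $\lambda_{\min}$. For fixed $X$,
\[
F_\xi(t)\le e^{-t\lambda_{\min}}
-\tfrac1m(1+\tau\lambda_{\min})e^{-2t\lambda_{\min}}.
\]
Together with Lemma~\ref{lem:gap}, this shows that
$\topt/\log\tau\to1/\lambda_{\min}$ as $\tau\to\infty$. So if $\lambda_{\min}<a$,
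then \eqref{eq:original} fails for all large $\tau$. By Fatou's lemma, the
original theorem implies $\Pr[\lambda_{\min}<a]\le2/m$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:under}}\label{app:under}

Here we apply \eqref{eq:jensen} after weighting each eigenvalue by its size.

\begin{lemma}\label{lem:moments}
Let $\xi\ge0$ satisfy $0<\E\xi^2<\infty$, and let $\kappa=\E\xi^2/\E\xi$. Then
$F_\xi(t)<0$ for $0\le t<\log(1+\tau\kappa)/\kappa$, and $F_\xi(t)>0$ for
$t\ge\tau$.
\end{lemma}

\begin{proof}
The function $M(s)=\E[\xi e^{-s\xi}]/\E\xi$ is the Laplace transform of a
probability law with mean $\kappa$. By \eqref{eq:jensen} with $T=2t$,
\[
\frac{F_\xi(t)}{\E\xi}=\int_t^{2t}M(s)\,ds-\tau M(2t)
\le\Bigl(\frac{e^{\kappa t}-1}{\kappa}-\tau\Bigr)M(2t),
\]
which proves the first claim. The second holds because $e^{t\xi}>1+\tau\xi$ when
$t\ge\tau$ and $\xi>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:under}]
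Write $y=X\beta^*+\eta$ with $\beta^*=P^\top\theta^*$ and
$\eta=Z(I-PP^\top)\theta^*+\epsilon$. Then
$R(\beta)=R(\beta^*)+\norm{\beta-\beta^*}^2$. Given $P$, the matrix $X$ is
standard Gaussian and independent of $\eta$, whose entries are independent and
centered with variance $\sigma^2+\norm{\theta^*}^2-\norm{\beta^*}^2$. Hence $X$ is
independent of $(\beta^*,\eta)$, and Lemma~\ref{lem:risk} applies conditionally on
$X$ with
\[
q=\norm{\theta^*}^2/p,\qquad v=\sigma^2+(1-d/p)\norm{\theta^*}^2 .
\]
The conditional derivative is bounded by a constant times $1+\tr S$, so we may
average it over $X$. Thus $\oR'$ is a positive multiple of $F_\xi$, where $\xi$ is
now a uniformly chosen nonzero eigenvalue of the random matrix $S$. Since
$\E S_{ii}=1$, $\E S_{ii}^2=1+2/n$, and $\E S_{ij}^2=1/n$ for $i\ne j$,
\[
\frac{\E\xi^2}{\E\xi}=\frac{\E\norm{S}_F^2}{\E\tr S}=\frac{n+d+1}{n}=\kappa .
\]
Lemma~\ref{lem:moments} gives the first assertion. Condition \eqref{eq:hyp} says
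that $8(n+d+2)\tau\le n$. It implies $\tau\kappa\le\frac18$, and so
$\kappa^{-1}\log(1+\tau\kappa)\ge\tau/(1+\tau\kappa)\ge\frac89\tau$.
\end{proof}

\section{Asymptotic Regime}\label{app:asym}

\citet{shen} also consider $\so$ as $n,d\to\infty$ with $n/d\to\gamma$. The
limiting risk they study is obtained by replacing the empirical spectral law of
$S$ by the Marchenko--Pastur law, which has mean $1$ and second moment
$1+1/\gamma$. By Lemma~\ref{lem:risk}, its derivative is
$\frac{2\sigma^2}{\gamma}F_\xi$, where $\xi$ follows this law and
$\tau=\gamma\norm{\theta^*}^2/\sigma^2$.

\begin{theorem}\label{thm:asym}
Let $\gamma>0$ and $\rho=(\gamma+1)\norm{\theta^*}^2/\sigma^2$. The limiting risk
is decreasing for $t<\frac{\gamma}{\gamma+1}\log(1+\rho)$ and increasing for
$t\ge\frac{\gamma}{\gamma+1}\rho$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:moments}, with $\kappa=1+1/\gamma$ and $\tau\kappa=\rho$.
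\end{proof}

This contains Theorem~3 of \citet{shen}, which assumes $\frac14<\gamma<4$ and
$\rho<2-\sqrt3$. Their intervals of decrease and increase lie inside ours, because
in that range
\[
\frac{\rho}{1+\rho}\le\log(1+\rho)\qquad\text{and}\qquad
\rho\le\frac{2\rho}{1+\rho+\sqrt{(1+\rho)^2-6\rho}}.
\]

\section{Technical Lemma}

Let $G$ be an $N\times m$ standard Gaussian matrix with $N>m$, and put
$A=N-m+1$. The unordered eigenvalues of $G^\top G$ have a joint density on
$(0,\infty)^m$ proportional to $w_m$, where
\begin{equation}\label{eq:density}
w_k(\mu)=\prod_{j=1}^k\mu_j^{A/2-1}e^{-\mu_j/2}
\prod_{1\le j<l\le k}|\mu_j-\mu_l|;
\end{equation}
see \citet[Section~3.2]{muirhead} or \citet[Lemma~2.2]{chen}.

With $e^{-u^2/2}$ in place of $e^{-u^2}$, the next lemma is the lower half of the
estimate of \citet{ds}. That version would also give \eqref{eq:original}, so a
reader who takes it for granted can skip this section.

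\begin{lemma}\label{lem:edge}
Let $r=\sqrt N-\sqrt m$. For $0\le u<r$, the smallest singular value of $G$
satisfies $\Pr[s_{\min}(G)\le r-u]\le e^{-u^2}$.
\end{lemma}

\begin{proof}
Put $k=m-1$, $w=w_k$ and $Q(x)=\prod_{j=1}^k(\mu_j-x)$. Primes denote derivatives
in $x$. By \eqref{eq:density}, the density of $s_{\min}(G)$ is
\[
f(s)\propto s^{N-m}e^{-s^2/2}D(s^2),\qquad
D(x)=\int_{(x,\infty)^k}Q\,w\,d\mu,
\]
with $D=1$ if $k=0$. The substitution $\mu_j=x+z_j$ shows that $D$ is smooth and
positive on $(0,\infty)$. We first prove that
\begin{equation}\label{eq:laguerre}
xD''+(A-x)D'+kD\ge0 .
\end{equation}
The region $(x,\infty)^k$ shrinks as $x$ grows, $Q$ vanishes on its boundary, and
$Q'\le0$ inside it. Therefore, integrating over this region,
\begin{equation}\label{eq:derivatives}
D'=\int Q'w\,d\mu,\qquad D''\ge\int Q''w\,d\mu .
\end{equation}
Let $Q_j$ and $Q_{jl}$ be $Q$ with the indicated factors omitted. Almost
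everywhere,
\begin{align*}
\frac2w\sum_j\frac{\partial}{\partial\mu_j}(\mu_jQ_jw)
&=\sum_j(A-\mu_j)Q_j+2\sum_{j<l}\frac{\mu_jQ_j-\mu_lQ_l}{\mu_j-\mu_l}\\
&=-(A-x)Q'-kQ-xQ''.
\end{align*}
The first step differentiates \eqref{eq:density}; note that $Q_j$ does not depend
on $\mu_j$. The second uses $\mu_jQ_j=Q+xQ_j$, which turns each fraction into
$-xQ_{jl}$, together with $Q'=-\sum_jQ_j$ and $Q''=2\sum_{j<l}Q_{jl}$. As a
function of $\mu_j\in[x,\infty)$, the product $\mu_jQ_jw$ is locally Lipschitz,
is nonnegative, and vanishes at infinity. Its derivative thus has integral at
most zero. Hence $\int(xQ''+(A-x)Q'+kQ)\,w\,d\mu\ge0$, and
\eqref{eq:derivatives} gives \eqref{eq:laguerre}.

Next, let $c=\sqrt m/r$, so that $1+c=\sqrt N/r$. For $0<x\le r^2$,
\[
c\bigl(A-(1+c)x\bigr)\ge c\bigl(N-m-r\sqrt N\bigr)=m>k .
\]
On this interval, \eqref{eq:laguerre} therefore yields
\[
\frac{\bigl(x^Ae^{-(1+c)x}(D'+cD)\bigr)'}{x^{A-1}e^{-(1+c)x}}
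=xD''+(A-x)D'+c\bigl(A-(1+c)x\bigr)D\ge0 .
\]
The function being differentiated tends to $0$ as $x\downarrow0$, since the
integrals for $D$ and $D'$ stay bounded. Hence $D'\ge-cD$ on $(0,r^2]$.

Finally, $N-m=(1+2c)r^2$. For $0<s\le r$ we obtain
\[
\frac{d}{ds}\log f(s)\ge\frac{N-m}{s}-s-2cs
=(1+2c)\frac{r^2-s^2}{s}\ge2(r-s).
\]
Thus $f(s-u)\le e^{-u^2}f(s)$ for $u<s\le r$. Integrating over these $s$ proves
the lemma.
\end{proof}

\end{document}
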